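\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}
\begin{document}
\title{On Almost Equidistant Vertices in Basic Network Formation:\\
A Short Proof for Safe Edges and Weaker Bounds in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider graphs on $n$ vertices in which no vertex can lower its sum of
distances by swapping an edge. The main theorem of Nikoletseas, Panagopoulou,
Raptopoulos and Spirakis \cite{NPRS} states that if $u$ and $v$ each have at
least $\delta'\geq 2$ non-leaf neighbors, then
$\sum_{z\neq u,v}|d(u,z)-d(v,z)|\leq\frac{\delta'+1}{\delta'-1}n$. Their proof
tacitly assumes that the swapped edges have a property which we call
\emph{safety}, and we exhibit an equilibrium in which it fails. We give a short
deterministic proof of the bound for pairs with $\delta'$ safe edges at each
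vertex. This covers every pair for which the original argument is valid.

We neither prove nor refute the exact bound for all pairs. Without the safety
assumption we prove the bound $12n$. For pairs at distance $D\geq2$ we also prove
the stated bound with $\delta'$ lowered by $2(diam(G)-D)/(D-1)$, provided the
lowered value exceeds 1. The bounds on the diameter that \cite{NPRS} derives from
its theorem are recovered in full.
\end{abstract}

\section{Introduction}

Many communication networks are shaped by participants who choose their links in
their own interest. Network creation games, introduced by Fabrikant et al.\
\cite{FLMPS}, model this process, and a central question about them is what their
equilibrium networks look like.

In the \emph{basic} game of Alon et al.\ \cite{ADHL}, a vertex may replace one
incident edge by another in order to lower its sum of distances. Alon et al.\
bounded the diameter of equilibria by $2^{O(\sqrt{\log n})}$ and conjectured a
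polylogarithmic bound. Mihal\'ak and Schlegel \cite{MS} proved that an
equilibrium has at most one non-trivial 2-edge-connected component, and Abiad,
\`Alvarez and Messegu\'e \cite{AAM} proved that bipartite equilibria are complete
bipartite. Recently, Alimi et al.\ \cite{ABGL} constructed equilibria of
unbounded diameter.

Nikoletseas et al.\ \cite{NPRS} studied how much the distances from two vertices
$u,v$ of an equilibrium can differ. Let $A_{u,v}(c)$ be the set of vertices
$z\neq u,v$ with $|d(u,z)-d(v,z)|=c$. Let $\delta'_{uv}$ be the smaller of the
numbers of non-leaf neighbors of $u$ and of $v$. Their Theorem~1 states that, for
$\delta'_{uv}\geq2$,
\begin{equation}\label{claim}
S(u,v)\stackrel{def}{=}\sum_{c\geq0}c\,|A_{u,v}(c)|
\leq\frac{\delta'_{uv}+1}{\delta'_{uv}-1}\,n .
\end{equation}
In their proof, $u$ swaps a random edge $ux$ for $uv$ (or $v$ does the same), and
the new distance from $u$ to a vertex $z$ is bounded by $1+d(v,z)$. This
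overlooks the possibility that every shortest path from $v$ to $z$ uses the
deleted edge. We know of no other proof of (\ref{claim}).\footnote{Our comments
and numbering refer to the arXiv version of \cite{NPRS}. We have not consulted
the journal version.}

\subsection{Our Contribution}

Our aim was a simpler proof of (\ref{claim}) for all pairs, and \emph{we fall
short of it}. We call the edge $ux$ safe for $v$ when the estimate above is
correct. Theorem~\ref{main} proves (\ref{claim}) when each of $u,v$ has
$\delta'_{uv}$ edges that are safe for the other. The swaps are those of
\cite{NPRS}, but their analysis becomes a single sum. It needs no random
variables and no preliminary facts about equilibria. Theorem~\ref{example} shows
that unsafe edges do occur in equilibria, so the estimate used in \cite{NPRS} is
false in general.

Our other bounds do not assume safety. Theorem~\ref{general} gives (\ref{claim})
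with a loss in $\delta'_{uv}$ that depends on $d(u,v)$ and on the diameter,
provided the loss is less than $\delta'_{uv}-1$. Theorem~\ref{linear} gives
$S(u,v)\leq12n$ for all pairs. This establishes the qualitative conclusion of
\cite{NPRS}, that most vertices are almost equidistant from any two given ones,
with the constant 12 in place of 3. For comparison, Corollary~11 of \cite{ADHL}
yields $O(n\log n)$. Finally, Theorem~\ref{vicinity} and Corollary~\ref{dense}
imply the diameter bounds in Theorems 2 and 3 of \cite{NPRS}.

Three of our tools appear in the work of \`Alvarez and Messegu\'e \cite{AM} on the
game of \cite{FLMPS}. They express distance differences through the savings from
a new edge. They bound the number of vertices behind a deleted edge by the saving
at the other endpoint of the new edge. They also let a farthest vertex deviate.

\subsection{Organization of the Paper}

Section~\ref{model} defines the game and safe edges, and Section~\ref{short}
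contains the short proof. Section~\ref{arbitrary} treats arbitrary pairs and
Section~\ref{diameter} the diameter. Section~\ref{unsafe} presents an equilibrium
with unsafe edges, and Section~\ref{conclusions} says what remains open.

\subsection{Notation}

Throughout, $G=(V,E)$ is a connected simple graph with $n$ vertices, distance
function $d$ and diameter $diam(G)$. A \emph{leaf} is a vertex of degree 1. We
write $W(u)=\sum_{z\in V}d(u,z)$ and $a^+=\max\{a,0\}$. The $k$-vicinity of $u$
is $B_u(k)=\{z:d(u,z)\leq k\}$, and $\Delta^{(k)}=\max_u|B_u(k)|$. The amount
that $u$ would save from an additional edge to $v$ is
\[
g(u,v)=\sum_{z\in V}\bigl(d(u,z)-d(v,z)-1\bigr)^+ .
\]
Since $|a|\leq1+(a-1)^++(-a-1)^+$, we have
\begin{equation}\label{Sg}
S(u,v)\leq n+g(u,v)+g(v,u).
\end{equation}

\section{Distances in Sum-Swap Equilibria}

\subsection{The Model and Safe Edges}\label{model}

In a \emph{swap}, a vertex $u$ deletes an incident edge $ux$ and adds an edge
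$uv$ to a non-neighbor $v\neq u$. The graph is in \emph{sum-swap equilibrium}
(SSE) if no swap lowers the sum of distances of the vertex that makes it.
Distances between different components are infinite.

If $d(u,v)\leq1$, then $S(u,v)\leq n$ and (\ref{claim}) is trivial. So let
$D=d(u,v)\geq2$. For a neighbor $x$ of $u$, write $d_x$ for distance in
$G-ux+uv$. The edge $ux$ of $u$ is \emph{safe for $v$} if
\[
d_x(u,x)\leq1+d(v,x).
\]
Each of the following conditions is sufficient.
\begin{itemize}
\item[(i)] Some shortest $v$--$x$ path avoids the edge $ux$. This is automatic
when $d(v,x)\leq D$.
\item[(ii)] The edge $ux$ lies on a cycle of length at most $D+3$.
\end{itemize}
For (i), put $uv$ in front of the path. For (ii), we may assume $d(v,x)=D+1$ by
(i), and the rest of the cycle has length at most $D+2$.

\subsection{A Structural Bound for Pairs with Safe Edges}\label{short}

\begin{lemma}\label{key}
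Let $G$ be in SSE and $d(u,v)\geq2$. If $u$ has $t\geq1$ edges that are safe for
$v$, then
\[
(t-1)\,g(u,v)\leq n+W(v)-W(u).
\]
\end{lemma}
\begin{proof}
If $ux$ is safe, then $d_x(u,z)\leq1+d(v,z)$ for every $z$. Indeed, take a
shortest $v$--$z$ path in $G$. If it avoids $ux$, put $uv$ in front of it.
Otherwise let $y\in\{u,x\}$ be the end of $ux$ that it visits last. Then
$d_x(u,y)\leq1+d(v,y)$, and we follow the path from $y$ on.

Put $\phi(z)=1+d(v,z)-d(u,z)$, and consider the $t$ swaps of a safe edge for
$uv$. Each adds at most $\phi(z)$ to the distance from $u$ to $z$. At most one
adds a positive amount, because a fixed shortest $u$--$z$ path has at most one
edge at $u$. So the $t$ changes sum to at most $\phi(z)$ if $\phi(z)\geq0$, and
to at most $t\phi(z)$ if $\phi(z)<0$. No swap is profitable, so summing over $z$
gives
\[
0\leq\sum_{z}\phi(z)+(t-1)\sum_{z:\,\phi(z)<0}\phi(z)
=n+W(v)-W(u)-(t-1)\,g(u,v),
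\]
as required. \qed
\end{proof}

\begin{theorem}\label{main}
Let $G$ be in SSE and $d(u,v)\geq2$. If each of $u,v$ has at least $t\geq2$ edges
that are safe for the other, then $S(u,v)\leq\frac{t+1}{t-1}n$.
\end{theorem}
\begin{proof}
Adding Lemma~\ref{key} for $(u,v)$ and for $(v,u)$ gives
$g(u,v)+g(v,u)\leq\frac{2n}{t-1}$. Now apply (\ref{Sg}). \qed
\end{proof}

Taking $t=\delta'_{uv}$ and using (i) and (ii), we obtain the following.

\begin{corollary}\label{exact}
Let $G$ be in SSE, $d(u,v)\geq2$ and $\delta'_{uv}\geq2$. Then (\ref{claim})
holds if every edge from $u$ or $v$ to a non-leaf is safe for the other vertex.
In particular, it holds if $d(u,v)=diam(G)$, or if each of these edges lies on a
cycle of length at most $d(u,v)+3$.
\end{corollary}

The proof in \cite{NPRS} needs the hypothesis of this corollary: its estimate for
the swap of $ux$, applied to $z=x$, is the definition of safety.

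\subsection{Arbitrary Pairs}\label{arbitrary}

To handle unsafe edges we use three known facts, whose proofs we include. Parts A
and B are Lemmas 3 and 4 of \cite{AAM}; for A see also \cite{MS,NPRS}. The swap
in part C is taken from the proof of Lemma~1 of \cite{NPRS}.

\begin{lemma}\label{facts}
Let $G$ be in SSE and not a star (so $n\geq3$).
\begin{description}
\item[A.] Every bridge has a leaf as an endpoint.
\item[B.] At most one vertex is adjacent to leaves.
\item[C.] Every vertex of degree 2 lies on a cycle of length at most 5.
\end{description}
\end{lemma}
\begin{proof}
\emph{Part A.} Let $ab$ be a bridge with sides $V_a\ni a$ and $V_b\ni b$, where
$|V_a|\leq|V_b|$. If $a$ has a neighbor $y\neq b$, let $y$ swap $ya$ for $yb$. It
gains 1 on each vertex of $V_b$ and loses at most 1 on each vertex of
$V_a\setminus\{y\}$, a contradiction.

\emph{Part B.} Let $y,y'$ be leaves with different neighbors, so that
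$d(y,y')\geq3$, and let $W(y)\geq W(y')$. By moving its edge to the neighbor of
$y'$, the vertex $y$ obtains the cost $W(y')-d(y,y')+2<W(y)$, a contradiction.

\emph{Part C.} Let $m$ have just the neighbors $a,b$, which we may assume are not
adjacent. As $G$ is not a star, one of them, say $b$, has a neighbor $y\neq m$.
If $a$ swaps $am$ for $ab$, it loses 1 on $m$, gains 1 on $b$, and loses nothing
elsewhere. Hence it cannot gain on $y$, so $d(a,y)\leq2$. A shortest $a$--$y$
path then avoids $m$ and $b$, and forms the required cycle with the path
$y,b,m,a$. \qed
\end{proof}

\begin{theorem}\label{general}
Let $G$ be in SSE and $D=d(u,v)\geq2$. If
$t=\delta'_{uv}-\frac{2(diam(G)-D)}{D-1}$ exceeds 1, then
$S(u,v)\leq\frac{t+1}{t-1}n$.
\end{theorem}
\begin{proof}
Put $\varepsilon=2(diam(G)-D)$. Fix a breadth-first search tree rooted at $v$,
and let $R$ be the set of proper descendants of $u$. Let $x$ be a non-leaf
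neighbor of $u$ and let $z\in V$. Unless the tree path from $v$ to $z$ traverses
$ux$ from $u$ to $x$, we have $d_x(u,z)\leq1+d(v,z)$ as in Lemma~\ref{key}.

In the remaining case, $x$ is a child of $u$ and $z$ lies in the subtree
$T_x\subseteq R$ rooted at $x$. Neither $u$ nor $x$ is a leaf, so by
Lemma~\ref{facts}A there is an edge $ab\neq ux$ with $a\notin T_x$ and
$b\in T_x$. Walk from $u$ to $v$, down the tree to $a$, across to $b$, up to $x$
and down to $z$. This avoids $ux$, so
\[
d_x(u,z)\leq1+d(v,a)+1+\bigl(d(v,b)-D-1\bigr)+\bigl(d(v,z)-D-1\bigr)
\leq d(v,z)+\varepsilon .
\]

Now repeat the summation of Lemma~\ref{key} over $\delta'_{uv}$ edges from $u$ to
non-leaves. Only the terms with $z\in R$ are affected. For these,
$\phi(z)=D+1>0$, and it is still true that at most one swap increases the
distance to $z$. So each of these terms grows by at most $\varepsilon$. Each
$z\in R$ also contributes $D-1$ to $g(v,u)$, so $|R|\leq g(v,u)/(D-1)$. Therefore
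\[
(\delta'_{uv}-1)\,g(u,v)\leq n+W(v)-W(u)+\frac{\varepsilon}{D-1}\,g(v,u).
\]
Adding the symmetric inequality gives $(t-1)(g(u,v)+g(v,u))\leq2n$, and
(\ref{Sg}) completes the proof. \qed
\end{proof}

For a bound that does not involve the diameter, we let a third vertex make the
swaps. Note first that in an SSE
\begin{equation}\label{costs}
W(u)\leq W(v)+n\qquad\text{for all }u,v\in V.
\end{equation}
For $d(u,v)\leq1$ this is the triangle inequality. Otherwise it is
Lemma~\ref{key} with $t=1$, since the first edge of a shortest $u$--$v$ path is
safe by (i).

\begin{theorem}\label{linear}
If $G$ is in SSE, then $S(u,v)\leq12n$ for all $u,v\in V$.
\end{theorem}
\begin{proof}
We first find a vertex $w$ such that, for each $y\in\{u,v\}$, either
$d(w,y)\leq1$ or $w$ has two edges safe for $y$. If $G$ is a star, take its
center. Otherwise, if $G$ has a vertex of degree 2, take that vertex, using
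Lemma~\ref{facts}C and (ii).

In the remaining case $G$ has $h\geq2$ non-leaves, all of degree at least 3. Call
a non-leaf \emph{ordinary} if it is not adjacent to a leaf. By
Lemma~\ref{facts}B there are at least $h-1$ ordinary vertices. Let $T^y$ be a
breadth-first search tree rooted at $y$. Deleting the leaves of $G$ from $T^y$
gives a tree on $h$ vertices. Its degree sum is $2h-2$, so it has at most $h/2-1$
vertices of degree at least 3. Thus at most $h/2-1$ ordinary vertices have all
their edges in $T^y$. Hence some ordinary vertex $w$ has an edge outside $T^u$
and an edge outside $T^v$. If $d(w,y)\geq2$, then its edge outside $T^y$ and the
edge to its parent in $T^y$ are both safe for $y$, by (i).

Now put $\phi_y(z)=1+d(y,z)-d(w,z)$. By (\ref{costs}),
$\sum_z\phi_y(z)=n+W(y)-W(w)\leq2n$. Moreover $g(w,y)\leq2n$: it is zero if
$d(w,y)\leq1$, and otherwise Lemma~\ref{key} applies with $t=2$. So
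\[
\sum_z|\phi_y(z)|=\sum_z\phi_y(z)+2g(w,y)\leq6n .
\]
The theorem follows, because $d(u,z)-d(v,z)=\phi_u(z)-\phi_v(z)$. \qed
\end{proof}

\subsection{Large Vicinities and Dense Graphs}\label{diameter}

For the diameter we may choose the vertex that swaps, so Lemma~\ref{key}
suffices.

\begin{theorem}\label{vicinity}
If $G$ is in SSE, then $diam(G)\leq\frac{4n}{\Delta^{(k)}}+4k+4$ for every $k>0$.
\end{theorem}
\begin{proof}
We may assume that $G$ is not a star. Choose $u$ with $|B_u(k)|=\Delta^{(k)}$,
let $w$ be a non-leaf farthest from $u$, and put $r=d(u,w)$. Then
$diam(G)\leq2r+2$, so we may assume $r\geq2$. The vertex $w$ has a non-leaf
neighbor, so it lies on a cycle by Lemma~\ref{facts}A. Its two neighbors on the
cycle are non-leaves, hence within distance $r$ of $u$. By (i), the edges to them
are safe for $u$. Lemma~\ref{key} and (\ref{costs}) give $g(w,u)\leq2n$. Each
vertex of $B_u(k)$ contributes at least $r-2k-1$ to $g(w,u)$, so
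$r\leq2n/\Delta^{(k)}+2k+1$. \qed
\end{proof}

Since $\Delta^{(1)}\geq1+2|E|/n$, we obtain:

\begin{corollary}\label{dense}
If $G$ is in SSE, then $diam(G)\leq\frac{2n^2}{|E|+n/2}+8$.
\end{corollary}

As $\Delta^{(k)}\leq n$ and $|E|+n/2\leq n^2/2$, these results imply the bounds
$\frac{6n}{\Delta^{(k)}}+4k+2$ and $\frac{6n^2}{|E|+n/2}+4$ stated in
\cite{NPRS}.

\section{An Equilibrium with Unsafe Edges}\label{unsafe}

Our example is a polarity graph known from the degree--diameter problem
\cite{Delorme}. To check its stability we count the vertices that depend on a
single edge, as Alimi et al.\ \cite{ABGL} do for other polarity graphs.

We use one published fact: for $q$ an odd power of 2, the symplectic generalized
quadrangle of order $q$ has a polarity \cite{Tits,Stroppel}. Thus there is a
$(q+1)$-regular bipartite graph with $q^3+q^2+q+1$ vertices on each side, in
which any two vertices on opposite sides are joined by exactly one path of length
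at most 3, and which has an automorphism $\pi$ of order 2 exchanging the sides.

Take $q=32$. For $a,b$ on one fixed side, write $a\sim b$ if $a$ is adjacent to
$\pi(b)$. This symmetric relation defines a graph with loops allowed. Call a walk
$a_0,a_1,a_2,a_3$ in it \emph{reduced} if $a_0\neq a_2$ and $a_1\neq a_3$. The
property of paths above becomes:
\begin{itemize}
\item[(Q)] For any $a,b$, possibly equal, there is exactly one reduced walk from
$a$ to $b$ if $a\not\sim b$, and there is none if $a\sim b$.
\end{itemize}
Let $G$ be obtained by deleting the loops. Its degrees are $q$ or $q+1$. By (Q),
it has diameter at most 3, at most one path of length 3 between any two vertices,
and no cycle of length 3, 4 or 6.

\begin{theorem}\label{example}
The graph $G$ is in SSE. It has vertices $u,v$ at distance 2, with
$\delta'_{uv}=32$, such that only one edge of $u$ is safe for $v$.
\end{theorem}
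\begin{proof}
We first claim that, for $b\neq x$, at most $3q+3$ vertices $z$ satisfy
$d(x,z)=2$ and $d(z,b)\leq2$. At most $q+2$ vertices have $d(z,b)\leq1$. For each
of the others, choose paths $x,a,z$ and $z,c,b$. If $a\neq c$, the walk $a,z,c,b$
is reduced, so $a$ determines $z$; this gives at most $q+1$ vertices. If $a=c$,
then $a$ is the unique common neighbor of $x$ and $b$; this gives at most $q$
vertices. The claim follows.

Now let any vertex $w$ swap $wx$ for $wy$. The paths of length 3 in $G$ that
start with $w,x$ have at least $(q-1)^2$ different endpoints $z$, all at distance
2 from $x$. Paths of length 3 are unique, so such a $z$ stays within distance 3
of $w$ only if $d(w,z)\leq2$ or $d(y,z)\leq2$. By the claim, at least
$(q-1)^2-6q-6=763$ distances from $w$ increase. Since $diam(G)\leq3$, the vertex
$w$ gains only on $y$ and its neighbors, and at most $q+3=35$ in total. So $G$ is
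in SSE.

Some vertex $u$ satisfies $u\sim u$. Indeed, if $a\not\sim a$, then the unique
reduced walk $a,b,c,a$ equals its reverse, so $b=c$. A 5-cycle $u,x,a,b,x'$ in
$G$ would give the two reduced walks $x,a,b,x'$ and $x,u,u,x'$, contrary to (Q).
Hence every cycle through $u$ has length at least 7.

Take a path $u,m,v$ and any neighbor $x\neq m$ of $u$. In $G-ux$, the vertex $x$
is at distance at least 6 from $u$, and so at least 4 from $v$. Therefore
$d_x(u,x)\geq5$, whereas $1+d(v,x)\leq4$. So $um$ is the only edge of $u$ that is
safe for $v$. Finally, $G$ has no leaves and $u$ has degree $q$, so
$\delta'_{uv}=32$. \qed
\end{proof}

In the notation of the proof of Theorem~1 in \cite{NPRS}, the distance increase
$X_x$ is here at least 4 with positive probability, while the variable $Y_x$ that
is said to dominate it is at most 3. The graph is not a counterexample to
(\ref{claim}) itself. It has $n=33825$ and its 2-vicinities have at most 1090
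vertices, so $S(u,v)\leq3\cdot2\cdot1090<n$ for every pair.

\section{Conclusions and Open Problems}\label{conclusions}

One sum over swaps proves (\ref{claim}) for pairs with $\delta'_{uv}$ safe edges
at each vertex. The same sum leads to $S(u,v)\leq12n$ for all pairs and to the
diameter bounds of \cite{NPRS}. We leave open whether (\ref{claim}) holds for all
pairs with $\delta'_{uv}\geq2$, and even whether 12 can be replaced by 3. By
Corollary~\ref{exact}, a counterexample to (\ref{claim}) must have
$2\leq d(u,v)<diam(G)$, and some edge from $u$ or $v$ to a non-leaf must lie on
no cycle of length at most $d(u,v)+3$.

\end{document}
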